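\documentclass[aip,jcp,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Adaptive umbrella sampling of diffusive coordinates has a landscape-independent simulation time in two dimensions but not in three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known cost bounds for multidimensional umbrella sampling grow polynomially as the temperature falls. Here, we determine how much of this growth is unavoidable. We consider $d$ collective variables that follow overdamped Langevin dynamics on an unknown landscape of slope at most $\Lambda$ in thermal units. Cost is the total simulated time, in units of the free diffusion time across the region of interest; the number and stiffness of the windows are not charged. Among all methods that bias and observe the trajectory, the least worst-case cost of a free energy difference with error $\eps$ has the exact order $\eps^{-2}+\Lambda^{d-2}(\ln\Lambda)^{-d}\ln(1/\eps)$. For $d\le2$, it is therefore independent of the heights of the barriers and the number and widths of the wells. For $d\ge3$, no method has this property. Narrow harmonic windows scheduled in advance instead cost $\eps^{-2}\ln\Lambda$ for $d=2$ and $\eps^{-2}\Lambda^{d-2}$ for $d\ge3$. The optimum is attained by an explicit scheme that reallocates sampling from fine length scales to coarse ones. For Hamiltonians with bounded third derivatives and strongly convex windows, we show that the distinction between two and three variables persists with unobserved degrees of freedom and a fixed spring constant.
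\end{abstract}

\maketitle

\section{Introduction}

The relative stability of two molecular states is set by their free energy difference. Estimating it from an unbiased trajectory requires many crossings of the intervening barriers, and the waiting time for a crossing is exponential in the inverse temperature $\beta$. Umbrella sampling\cite{torrie} avoids the wait by restraining a few collective variables to a series of windows. The method is routine with one or two variables and is found to be much more demanding with three.\cite{wojtas}

A quantitative theory has grown out of the eigenvector method for umbrella sampling (EMUS) of Thiede, Van Koten, Weare, and Dinner.\cite{thiede} In a one-dimensional model with diffusion-limited sampling, they showed that adding windows does not lower the variance at fixed effort. They argued that the real benefit of the method is a cost that is algebraic in $\beta$, and they left open how the windows should be adapted during a calculation. Dinner {\it et al.}\cite{dinner} proved polynomial low-temperature bounds on the asymptotic variance in several variables. Lee, Santana-Gijzen, and Weare\cite{lee} recently obtained finite-sample bounds for general collective variables. Their cost is polynomial in the regularity parameters, with a degree that grows with the number of variables.

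These are upper bounds for windows chosen in advance. Many adaptive schemes exist,\cite{mezei,wojtas,predescu,kempkes} and the best single bias for a given potential has been studied,\cite{chak} but these works do not determine the best possible dependence of the cost on an unknown landscape. The lower bounds of Refs.~\onlinecite{ge,holzmuller} for partition functions count exact evaluations of the potential, which is a different resource from simulated time.

In this paper, we determine that dependence for $d$ collective variables with overdamped Langevin dynamics. Let $\Lambda$ bound the slope of the landscape in thermal units, so that $\Lambda\propto\beta$ for a given landscape. We measure simulated time in units of the free diffusion time across the region of interest, and we allow arbitrarily many, arbitrarily stiff windows. We prove that the least time that guarantees an error $\eps$ with probability $3/4$, over all methods that bias and observe the trajectory, is
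\begin{equation}\label{eq:Tad}
T_{\rm ad}=\frac{1}{\eps^2}+\frac{\Lambda^{d-2}}{(\ln\Lambda)^d}\ln\frac1\eps
\end{equation}
up to factors that depend only on $d$. For narrow harmonic windows scheduled in advance, the corresponding time is
\begin{equation}\label{eq:Tfix}
T_{\rm fix}=\frac{R_d}{\eps^2},\qquad
R_d=\begin{cases}1,& d=1,\\ \ln\Lambda,& d=2,\\ \Lambda^{d-2},& d\ge3.\end{cases}
\end{equation}

For $d\le2$, the second term in \eqref{eq:Tad} is smaller than the first, so the landscape drops out. Along one prescribed path, a barrier-independent variance is familiar.\cite{zhu,thiede,active} In two dimensions no path is prescribed, and the equilibrium weight may lie in any number of arbitrarily narrow wells. Equation \eqref{eq:Tad} says that the wells that matter can be found and weighed in a bounded time. Equation \eqref{eq:Tfix} says that no advance schedule of narrow windows does this.

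We define the model in Section \ref{sec:background} and the adaptive scheme in Section \ref{sec:method}. Section \ref{sec:analysis} contains the upper bounds and Section \ref{sec:lower} the matching lower bounds. In Section \ref{sec:lowT}, we treat systems with unobserved degrees of freedom and a fixed spring constant, under a convexity assumption. Section \ref{sec:conclusions} summarizes the results and their limits.

\section{Background on Biased Simulations}\label{sec:background}

We measure energies in units of $1/\beta$ and take the region of interest to be $\Omega=[0,1]^d$. The landscape $V$ is the potential of mean force of the collective variables. Given two known, finite, nonzero measures $\nu_1$ and $\nu_2$ on $\Omega$, we wish to estimate
\begin{equation}\label{eq:target}
\Delta G=-\ln\frac{Z(\nu_1)}{Z(\nu_2)},\qquad Z(\nu)=\int e^{-V}d\nu.
\end{equation}
Lebesgue measure on two sets gives the free energy difference between two states. The choice $d\nu_1=g\,dq$, $d\nu_2=dq$ gives the average of an observable $g\ge0$ to relative accuracy, however rare the event that $g$ describes.

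\begin{assumption}\label{asm:model}
The function $V:\Real^d\to\Real$ is smooth and $|\nabla V|\le\Lambda$, where $\Lambda\ge3$ is known. Under a bias force $u_t$, the collective variables obey
\begin{equation}\label{eq:sde}
dX_t=u_t\,dt+dY_t,\qquad dY_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,
\end{equation}
where $W$ is a standard Brownian motion and $Y_0=0$. The trajectory is the only source of information about $V$.
\end{assumption}

A \emph{protocol} of length $T$ chooses $u_t$ from the past trajectory and an independent random seed. It may restart the trajectory finitely many times at points of its choice, and it returns an estimate at time $T$. The only regularity that we require is that these rules determine $X$ as a progressively measurable function of the seed and $Y$. Since windows can be run in turn, this definition covers umbrella sampling with any of the usual estimators, exchanges between windows, metadynamics, and steered dynamics. A protocol \emph{succeeds} if, for every admissible $V$, its estimate is within $\eps$ of $\Delta G$ with probability at least $3/4$. Throughout, $0<\eps\le1/2$.

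We call a protocol \emph{fixed} if
\[
u_t=-K_t(X_t-c_t),\qquad K_t\ge\Lambda^2,
\]
and the restarts and the piecewise constant schedule $(K_t,c_t)$ depend only on the seed. The bound on $K_t$ says that $V$ changes by at most one thermal unit across the width of a window. This is the low-temperature prescription of Ref.~\onlinecite{thiede}. The estimator remains arbitrary.

Let $\P_V$ be the joint law of the seed and $Y$. Girsanov's theorem\cite{karatzas} gives, for every protocol,
\begin{equation}\label{eq:girsanov}
\frac{d\P_V}{d\P_0}=\exp\left(-\frac12\int_0^T\nabla V(X_t)\cdot dY_t-\frac14\int_0^T|\nabla V(X_t)|^2dt\right).
\end{equation}
The letters $C$ and $c$ in inequalities denote positive constants that may change from line to line. Until Section \ref{sec:lowT}, they depend only on $d$.

\section{A Multiscale Method for Umbrella Sampling}\label{sec:method}

\subsection{Comparing Two Regions}

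Our basic operation is to integrate the restraint force along a chain of windows, as in umbrella integration.\cite{kastner,zhu} The next lemma, proved in Appendix \ref{apdx:chain}, describes the result without assuming equilibration.

\begin{lemma}[A Chain of Windows]\label{lem:chain}
Let Assumption \ref{asm:model} hold, let $a\ne b$ be points of $\Omega$, and let $\sigma>0$. There is a schedule of harmonic windows with spring constant $K$ and total duration
\[
\tau=4|b-a|^2/\sigma^2,
\]
and an estimate computed from it, with the following properties as $K\to\infty$. The law of the estimate tends to $\N(V(b)-V(a),\sigma^2)$ in total variation, and $\P_V[X_\tau\notin[-1,2]^d]\to0$. Both limits are uniform in $V$ and in $X_0\in[-1,2]^d$.
\end{lemma}

Each algorithm in Sections \ref{sec:method} and \ref{sec:analysis} uses a bounded number of chains, with parameters $(a,b,\sigma)$ from a finite set that does not depend on $V$. We may therefore analyze it as if each estimate had a fresh, exactly Gaussian error. For large $K$, running the chains consecutively along one trajectory changes the probability of success by an arbitrarily small amount, and the duration does not depend on $K$.

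Let $\D_k$ be the partition of $\Omega$ into $2^{dk}$ dyadic cubes of side $2^{-k}$. We call $k$ the level, and we write $Q^+\in\D_{k-1}$ for the parent of $Q\in\D_k$. Put $\theta=1/100$, and let $m$ be the least positive integer with $\sqrt d\,\Lambda2^{-m}\le\theta m$. Up to constant factors,
\begin{equation}\label{eq:m}
m\asymp\ln\Lambda,\qquad 2^m\asymp\Lambda/\ln\Lambda.
\end{equation}
Let $\delta\le1/2$ be a small multiple of $\eps$, to be chosen later, and take $n\ge m$ with $\sqrt d\,\Lambda2^{-n}\le\delta$.

For a cube $Q$ of level at most $n$, let $V_Q$ be the mean of $V$ over the centers of the level-$n$ cubes in $Q$. Adding a constant to $V$ changes neither \eqref{eq:target} nor \eqref{eq:sde}, so we set $V_\Omega=0$. The sum
\[
z(\nu)=\sum_{Q\in\D_n}\nu(Q)e^{-V_Q}
\]
is within a factor $e^{\pm\delta}$ of $Z(\nu)$. It suffices to estimate it for $\nu_1$ and $\nu_2$ separately.

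To \emph{compare} two cubes $Q$ and $Q'$ at variance $\sigma^2$, list the $P$ pairs formed by a center in each. Measure each pair at variance $P\sigma^2$ and average the results. (For coincident centers, draw the noise from the seed.) This gives $V_Q-V_{Q'}+\N(0,\sigma^2)$ in time at most
\begin{equation}\label{eq:cost}
4\diam(Q\cup Q')^2/\sigma^2.
\end{equation}

\subsection{Computational Procedure}\label{sec:sweep}

The method has two stages. The first produces a \emph{pilot}, which is a collection of rough estimates $\tilde V_Q$. We call the pilot \emph{valid} for $\nu$ if
\begin{equation}\label{eq:valid}
|\tilde V_Q-V_Q|\le2\theta k\quad\text{whenever }1\le k\le n,\ Q\in\D_k,\ \nu(Q)>0.
\end{equation}
The permitted error is unbounded at fine scales, so the pilot need not be an accurate free energy surface. We construct it in Section \ref{sec:analysis}.

The second stage, which we call the \emph{sweep}, removes one length scale at a time. Set $w_n(Q)=\nu(Q)$ for $Q\in\D_n$. For $k=n,n-1,\dots,1$:
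\begin{enumerate}
\item Draw $M_k=\lceil\delta^{-2}\rceil2^k$ cubes independently from $\D_k$ with probabilities $p_k(Q)\propto w_k(Q)e^{-\tilde V_Q}$. Let $N_Q$ be the number of times that $Q$ is drawn.
\item Compare each cube that was drawn with its parent at variance $1/N_Q$. Call the result $D_Q$, and put $r_Q=\exp(-D_Q-1/(2N_Q))$.
\item For $P\in\D_{k-1}$, set
\[
w_{k-1}(P)=\sum_{Q^+=P,\ N_Q>0}\frac{N_Q}{M_k\,p_k(Q)}\,w_k(Q)\,r_Q.
\]
\end{enumerate}
The estimate of $z(\nu)$ is $\hat z=w_0(\Omega)$. By \eqref{eq:cost}, the sweep takes time at most
\begin{equation}\label{eq:sweepcost}
\sum_{k\ge1}4d\,4^{1-k}M_k=16d\lceil\delta^{-2}\rceil,
\end{equation}
regardless of $n$.

The ingredients of the sweep are standard. Step 1 is the resampling of sequential Monte Carlo,\cite{delmoral} the correction in Step 2 is that of the penalty method,\cite{ceperley} and the division of effort among levels follows multilevel Monte Carlo.\cite{giles} The idea of assigning time to regions according to their influence on the answer comes from the window importances of Ref.~\onlinecite{thiede}. What matters here is the direction of the sweep. The weight of a cube already accounts for every narrow well inside it when time is assigned to that cube.

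\section{Analysis of the Error of the Multiscale Method}\label{sec:analysis}

\subsection{The Error of the Sweep}

Write $r_Q=e^{-(V_Q-V_{Q^+})}\omega_Q$. For the procedure above, $\E\omega_Q=1$ and $\var\omega_Q=e^{1/N_Q}-1\le2/N_Q$. We allow slightly more general errors for use in Section \ref{sec:lowT}.

\begin{lemma}\label{lem:sweep}
Fix a valid pilot. Suppose that, given everything up to and including the draws at level $k$, the $\omega_Q>0$ at that level are independent, with
\[
|\ln\E\omega_Q|\le b_k,\qquad \var\omega_Q\le7(\E\omega_Q)^2/N_Q.
\]
Then $\hat z=z(\nu)\,\zeta\,e^{b}$, where $|b|\le\sum_kb_k$, $\E\zeta=1$, and $\var\zeta\le e^{20\delta^2}-1$.
\end{lemma}

\begin{proof}
Let $z_k=\sum_{Q\in\D_k}w_k(Q)e^{-V_Q}$, so that $z_n=z(\nu)$ and $z_0=\hat z$. Define the probabilities $\pi_k(Q)=w_k(Q)e^{-V_Q}/z_k$. A cube with $w_k(Q)>0$ has $\nu(Q)>0$, so \eqref{eq:valid} gives
\[
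\varrho_Q:=\pi_k(Q)/p_k(Q)\le e^{4\theta k}\le2^{k/2}.
\]
By Step 3,
\[
\frac{z_{k-1}}{z_k}=\frac1{M_k}\sum_QN_Q\,\varrho_Q\,\omega_Q.
\]
Let $\zeta_k$ be the same expression with $\omega_Q/\E\omega_Q$ in place of $\omega_Q$. It is within a factor $e^{\pm b_k}$ of $z_{k-1}/z_k$.

Given the earlier steps of the sweep, $\zeta_k$ has mean $\sum_Qp_k(Q)\varrho_Q=1$. The draws contribute at most $M_k^{-1}\sum_Qp_k(Q)\varrho_Q^2$ to its variance. The measurements contribute at most $7M_k^{-2}\sum_Q\E[N_Q]\varrho_Q^2$. The conditional variance is thus at most
\[
\frac8{M_k}\sum_Q\pi_k(Q)\varrho_Q\le8\delta^22^{-k/2}.
\]
By successive conditioning, $\zeta=\prod_k\zeta_k$ has mean one, and $\E\zeta^2\le\prod_k(1+8\delta^22^{-k/2})\le e^{20\delta^2}$.
\end{proof}

\subsection{Constructing the Pilot}

The function $V$ varies by at most $\theta m$ on a cube of level $m$. It is therefore enough to achieve an error of at most $\theta k$ at the levels $k\le m$. Finer cubes inherit the estimate of their level-$m$ ancestor, and \eqref{eq:valid} follows.

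Let $\mathcal F$ be a family of cubes that contains all ancestors of its members. A \emph{tree survey} of $\mathcal F$ compares each member other than $\Omega$ with its parent at variance $s^2$ and sums the results starting from $\Omega$. The error at level $k$ has variance $ks^2$. The time required is at most
\begin{equation}\label{eq:tree}
Cs^{-2}\sum_{k}|\mathcal F\cap\D_k|\,4^{-k}.
\end{equation}
For all cubes up to level $m$, the sum is bounded if $d=1$ and is at most $C2^{(d-2)m}$ if $d\ge3$. If $d=2$, each level contributes equally and the sum is of order $m$. We avoid this factor by using one set of measurements for all levels. The estimate that we need is a version of the logarithmic growth of resistance in a planar grid, whose role in estimation from differences is well known.\cite{barooah}

\begin{lemma}\label{lem:grid}
Let $d=2$ and $1\le k\le m$. Join neighboring squares of $\D_m$ by oriented edges $e$. For $f:\D_m\to\Real$, let $\nabla_ef$ be the difference across $e$, and let $f_Q$ be the mean over $Q$. For each $Q\in\D_k$, there are numbers $j_e$, independent of $f$, such that
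\[
f_Q-f_\Omega=\sum_ej_e\nabla_ef,\qquad\sum_ej_e^2\le Ck.
\]
The constant does not depend on $m$.
\end{lemma}

\begin{proof}
Expand $f=\sum_l\hat f_l\phi_l$ in the discrete cosine basis, indexed by $l\in\{0,\dots,2^m-1\}^2$ and orthonormal for the uniform probability on $\D_m$. Then $|\phi_l|\le2$, and
\[
\sum_e(\nabla_ef)^2=4^{m+1}\sum_l\hat f_l^2\sum_{i=1}^2\sin^2\frac{\pi l_i}{2^{m+1}}\ge4\sum_l|l|^2\hat f_l^2.
\]
Let $\alpha_l$ be the mean of $\phi_l$ over $Q$. We have $|\alpha_l|\le2$, and Parseval's identity gives $\sum_l\alpha_l^2=4^k$. Hence
\[
\sum_{l\ne0}\frac{\alpha_l^2}{|l|^2}\le1+\sum_{0<|l|\le2^k}\frac4{|l|^2}\le Ck.
\]
Since $f_Q-f_\Omega=\sum_{l\ne0}\alpha_l\hat f_l$, the Cauchy--Schwarz inequality yields $(f_Q-f_\Omega)^2\le Ck\sum_e(\nabla_ef)^2$. Thus $f_Q-f_\Omega$ is a linear functional of the vector $(\nabla_ef)$ with squared norm at most $Ck$. Take $(j_e)$ to be the vector that represents it.
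\end{proof}

For $d=2$, a \emph{grid survey} compares all neighboring squares of $\D_m$ at variance $s^2$ and combines the results with the coefficients $j_e$. There are fewer than $2\cdot4^m$ comparisons, each taking time at most $C4^{-m}s^{-2}$. The total is at most $Cs^{-2}$, however fine the grid.

In either survey, each error at level $k$ is a centered Gaussian with variance at most $Cks^2$. The probability that an error exceeds $\theta k$ at some level $k$ is at most
\begin{equation}\label{eq:union}
\sum_{k\ge1}2^{dk+1}\exp\left(-\frac{\theta^2k}{2Cs^2}\right).
\end{equation}
Unless stated otherwise, we take $s$ to be a constant for which this sum is at most $0.01$. For $d\le2$, we then have a valid pilot in bounded time.

\subsection{Screening in Three or More Dimensions}

For $d\ge3$, a full tree survey can exceed \eqref{eq:Tad} by logarithmic factors. We remove them by first discarding most of $\Omega$. The tool is a knockout tournament whose later rounds are more accurate, a device from computation with noisy comparisons.\cite{feige}

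\begin{lemma}\label{lem:screen}
Let $d\ge3$. There is a constant $m_0$ with the following property. If $m\ge m_0$ and $2^{(d-2)m}>\delta^{-2}$, then in time
\[
C\,2^{(d-2)m}m^{-2}\ln(1/\delta)
\]
one can construct a nonzero measure $\nu'$ and a pilot such that, with probability at least $0.96$, the pilot is valid for $\nu'$ and $|z(\nu')-z(\nu)|\le C\delta z(\nu)$.
\end{lemma}

\begin{proof}
We ignore cubes with $\nu(Q)=0$. Write $z=z(\nu)$, and let $\mu(Q)$ be the contribution of a cube $Q$ to $z$. Put $J=\lceil2\log_2m\rceil$, and choose $m_0$ so that $J<m$ and $e^{5\theta m}2^{dJ}\le2^m$. Call the cubes of level $m$ \emph{cells} and those of level $m-J$ \emph{blocks}. The \emph{score} of a cell is $\ln\nu(Q)-V_Q$. It is within $\theta m$ of $\ln\mu(Q)$.

First, we select one cell in each block. Initially every cell is its own winner. In round $j=1,\dots,J$, each cube $P$ of level $m-j$ holds a match among the winners of its children. Each of these cells is compared with $P$ at variance
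\[
\sigma_j^2=\frac{\theta^2m^2}{32j^5\ln(1/\delta)},
\]
and the highest estimated score wins. The total time is at most $C\sum_j2^{(d-2)(m-j)}\sigma_j^{-2}$, which is within the stated bound.

Given the earlier rounds, all errors in one match are at most $\theta m/(4j^2)$, except with probability $2^{d+1}\delta^j$. In that case the winner's score is within $\theta m/(2j^2)$ of the best score in the match. Call a block \emph{good} if its winner's score is within $\theta m$ of the best score in the block. By following the ancestors of its best cell, we see that each block is good with probability at least $1-2^{d+2}\delta$.

Second, we make a tree survey of the block winners and their ancestors. No level contains more than $2^{d(m-J)}$ of these cubes, so by \eqref{eq:tree} the time is at most
\[
C2^{(d-2)(m-J)}\le C2^{(d-2)m}m^{-2}.
\]
Let $y_B$ be the exponential of the estimated score of the winner of block $B$. With probability at least $0.99$,
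\begin{equation}\label{eq:blocks}
\begin{aligned}
y_B&\le e^{2\theta m}\mu(B)&&\text{for all blocks},\\
y_B&\ge e^{-3\theta m}2^{-dJ}\mu(B)&&\text{for all good blocks}.
\end{aligned}
\end{equation}

Third, we draw $M=2^{(d-1)m}$ blocks independently with probabilities $p(B)\propto y_B$. If $B$ is drawn $N_B$ times, we set $\nu'=N_B\nu/(Mp(B))$ on $B$. The contribution of $B$ to $z(\nu')$ has conditional mean $\mu(B)$. On the event \eqref{eq:blocks}, the total contribution of the good blocks has conditional variance at most
\[
\frac1M\sum_{B\text{ good}}\frac{\mu(B)^2}{p(B)}\le\frac{e^{5\theta m}2^{dJ}}{M}z^2\le2^{-(d-2)m}z^2\le\delta^2z^2.
\]
The other blocks contribute at most $2^{d+2}\delta z$ in expectation to each of $z$ and $z(\nu')$. The inequalities of Chebyshev and Markov now give $|z(\nu')-z|\le C\delta z$ with probability at least $0.97$.

Finally, we obtain the pilot from a tree survey of the cubes up to level $m$ that have $\nu'(Q)>0$. Each level beyond $m-J$ contains at most $M2^{dJ}$ of them. The time is at most
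\[
C2^{(d-2)(m-J)}+C2^{(d-3)m}2^{(d+2)J}\le C2^{(d-2)m}m^{-2},
\]
and the survey fails with probability at most $0.01$.
\end{proof}

\subsection{The Total Simulation Time}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let Assumption \ref{asm:model} hold. For every pair $\nu_1,\nu_2$, there is a successful protocol of length at most $CT_{\rm ad}$ and a successful fixed protocol of length at most $CT_{\rm fix}$. Both use only harmonic windows and a single trajectory.
\end{theorem}

\begin{proof}
For the adaptive protocol, we use a full tree survey if $d=1$ and a grid survey if $d=2$. If $d\ge3$, we use Lemma \ref{lem:screen} when it applies, and we replace $\nu$ by $\nu'$. When it does not apply, a full tree survey takes time $C2^{(d-2)m}\le C\delta^{-2}$. We then run the sweep.

Lemma \ref{lem:sweep} with $b_k=0$ and Chebyshev's inequality show that, for small $\delta$,
\begin{equation}\label{eq:goal}
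\P_V\big[\,|\ln\hat z-\ln Z(\nu)|\le C\delta\,\big]\ge0.9.
\end{equation}
Take $\delta=c\eps$ and treat $\nu_1$ and $\nu_2$ in turn. The error in $\Delta G$ is at most $\eps$ with probability at least $0.8$, which leaves room for the approximation in Lemma \ref{lem:chain}. The bound on the time holds for every outcome, by \eqref{eq:m}, \eqref{eq:sweepcost}, and the costs of the pilots.

For the fixed protocol, let $m_1=\lceil\log_2\Lambda\rceil\le n$. In time $CR_d$, we can estimate all $V_P$, $P\in\D_{m_1}$, with centered Gaussian errors of known variance at most $C$. For $d=2$, use a grid survey at level $m_1$ with $s^2=1/m_1$. Otherwise, use a full tree survey whose variance at level $k$ is $2^{-k/2}$ for $d=1$ and $2^{(k-m_1)/2}$ for $d\ge3$.

In each $P$ with $\nu(P)>0$, let the seed choose one cube $Q\in\D_n$ with probability $\nu(Q)/\nu(P)$, and compare it with $P$ at variance one. This adds time $C2^{(d-2)m_1}\le CR_d$. Let $\hat V_P$ be the resulting estimate of $V_Q$, and let $v_P\le C$ be the variance of its error. Then
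\[
\sum_P\nu(P)\exp(-\hat V_P-v_P/2)
\]
has mean $z(\nu)$. Because $V$ varies by at most $\sqrt d$ on $P$, the root mean square of each term is at most $C$ times its mean. By the triangle inequality, the same is true of the sum. The average of $\lceil\delta^{-2}\rceil$ independent repetitions satisfies \eqref{eq:goal}.
\end{proof}

The same scheme produces equilibrium samples.

\begin{corollary}
Let Assumption \ref{asm:model} hold with $d\le2$. A protocol of length $C\eps^{-2}$ can return a point whose law is within $\eps$ of $e^{-V}\nu/Z(\nu)$ in total variation.
\end{corollary}

\begin{proof}
Take $s^2=c/\ln(1/\delta)$, so that \eqref{eq:union} is at most $\delta$, and condition on a valid pilot. Expanding Step 3 writes $\hat z=\sum_{Q\in\D_n}\hat\mu(Q)$, with $\hat\mu(Q)\ge0$ and $\E\hat\mu(Q)=\nu(Q)e^{-V_Q}$. Choose $Q$ with probability $\hat\mu(Q)/\hat z$, and choose a point in it according to $\nu$. With $z=z(\nu)$,
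\[
\sum_Q\left|\E\frac{\hat\mu(Q)}{\hat z}-\E\frac{\hat\mu(Q)}{z}\right|\le\E\left|1-\frac{\hat z}{z}\right|\le C\delta.
\]
The variation of $V$ within the cubes adds at most $C\delta$.
\end{proof}

\section{Lower Bounds for All Biasing Methods}\label{sec:lower}

We now show that neither bound can be improved. By \eqref{eq:girsanov}, the relative entropy of $\P_V$ with respect to $\P_{V'}$ is $\frac14\E_V\int_0^T|\nabla(V-V')(X_t)|^2dt$. Suppose that the values of $\Delta G$ for two admissible landscapes differ by more than $2\eps$. For a successful protocol, the two laws are then at total variation distance at least $1/2$. Pinsker's inequality\cite{tsybakov} gives
\begin{equation}\label{eq:twopoint}
\E_V\int_0^T|\nabla(V-V')(X_t)|^2dt\ge2.
\end{equation}
We build perturbations from a smooth function $\chi:\Real^d\to[0,1]$ that equals one for $|q|\le1$, vanishes for $|q|\ge2$, and has $|\nabla\chi|\le2$.

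\begin{theorem}[Lower Bounds]\label{thm:lower}
Let Assumption \ref{asm:model} hold, and let $\nu_1$ and $\nu_2$ be Lebesgue measure on the halves $\{q_1\le1/2\}$ and $\{q_1>1/2\}$ of $\Omega$. Every successful protocol has length $T\ge cT_{\rm ad}$. Every successful fixed protocol has length $T\ge cT_{\rm fix}$.
\end{theorem}

\begin{proof}
First, compare $V=0$ with $V'=5\eps q_1$. The values of $\Delta G$ differ by $5\eps/2$, so \eqref{eq:twopoint} gives
\begin{equation}\label{eq:tilt}
T\ge2/(25\eps^2).
\end{equation}
This proves both claims when $d=1$ or $\Lambda$ is bounded. We now assume that $d\ge2$ and that $\Lambda$ is large.

Second, we hide wells in the first half of $\Omega$. Put $r=2d\ln\Lambda/\Lambda$, and let
\[
\varphi_i(q)=d\ln\Lambda\;\chi\big((q-x_i)/r\big),\qquad i=1,\dots,L,
\]
have disjoint supports in that half, with $L\ge c(\Lambda/\ln\Lambda)^d$. For each $\mathcal A\subset\{1,\dots,L\}$, the landscape $V_{\mathcal A}=-\sum_{i\in\mathcal A}\varphi_i$ is admissible. It has
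\[
\Delta G=-\ln(1+2\kappa|\mathcal A|),\qquad\kappa=\int(e^{\varphi_1}-1)\,dq\ge1.
\]
Define $\lambda=\Lambda^2T/L$. Under $\P_0$, the expected time spent in one of the supports is at most $T/L$. Adding that well changes $\Delta G$ by at least $\ln3>2\eps$, so \eqref{eq:twopoint} gives $\lambda\ge2$.

To gain the factor $\ln(1/\eps)$, we show that a successful protocol must count the wells. A similar logarithm arises in counting noisy bits.\cite{feige} Let $n_*=\lfloor1/(2\eps)\rfloor$. If $n_*>L$, then $L\Lambda^{-2}\ln(1/\eps)\le\eps^{-2}$ and \eqref{eq:tilt} suffices, so assume $n_*\le L$. For $0\le j<n_*$, the values of $\Delta G$ for $j$ and $j+1$ wells differ by at least
\[
\ln\frac{j+3/2}{j+1/2}>\frac1{j+1}\ge2\eps.
\]
The protocol thus identifies $|\mathcal A|$ with probability at least $3/4$ whenever $|\mathcal A|\le n_*$. Now include each well independently with probability $p=n_*/(8L)$. Since $|\mathcal A|>n_*$ has probability at most $1/8$, the count is correct with probability at least $5/8$.

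Because the supports are disjoint, the likelihood \eqref{eq:girsanov} factors as $\prod_{i\in\mathcal A}\ell_i$, where $\ell_i$ is the likelihood for well $i$ alone. Put $I_i=\int_0^T|\nabla\varphi_i(X_t)|^2dt$, so that $\sum_iI_i\le L\lambda$. Under any $V_{\mathcal A}$,
\[
\ln\ell_i=\pm\frac{I_i}4+\frac1{\sqrt2}\int_0^T\nabla\varphi_i(X_t)\cdot dW_t.
\]
Hence $\E|\ln\ell_i|\le\E I_i/4+(\E I_i/2)^{1/2}\le(\E I_i+1)/2$. With probability at least $7/8$, therefore, $\sum_i|\ln\ell_i|\le4L(\lambda+1)$. On this event, at least half of the indices satisfy $|\ln\ell_i|\le8(\lambda+1)$.

Given the data, the wells are still independent. The indicator of well $i$ has posterior variance
\[
\frac{p(1-p)\ell_i}{(1-p+p\ell_i)^2}\ge p(1-p)e^{-|\ln\ell_i|}.
\]
On the event above, the posterior variance $v$ of $|\mathcal A|$ is thus at least $v_0=n_*e^{-8(\lambda+1)}/32$. By Fourier inversion, a sum of independent indicators with variance $v$ takes each value with probability at most
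\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos t)}dt\le v^{-1/2}.
\]
It follows that $5/8\le1/8+v_0^{-1/2}$, so $8(\lambda+1)\ge\ln(n_*/128)$. Together with $\lambda\ge2$, this gives $\lambda\ge c\ln(1/\eps)$. With \eqref{eq:tilt}, we obtain $T\ge cT_{\rm ad}$.

Finally, consider a fixed protocol. Let $X^0$ be the trajectory for $V=0$ with the same seed and Brownian motion. Between restarts,
\[
\frac{d}{dt}(X_t-X^0_t)=-K_t(X_t-X^0_t)-\nabla V(X_t),
\]
so $|X_t-X_t^0|\le1/\Lambda$ at all times. The law of $X^0$ does not depend on $V$.

For $x\in[1/8,3/8]^d$, let $V_x(q)=\frac12(1+\Lambda^2|q-x|^2)^{1/2}$. Choose a constant $C_0\ge12$ such that the ball of radius $r=C_0/\Lambda$ about $x$ carries at least half of $\int_{\Real^d}e^{-V_x}dq$. Put
\[
h(q)=\frac1J\sum_{j=0}^{J-1}\chi\left(\frac q{2^jr}\right),
\]
where $J=1$ for $d\ge3$, and $J$ is the largest integer with $2^Jr\le1/8$ for $d=2$. The landscape $V_x'=V_x-6\eps h(\cdot-x)$ is admissible because $|\nabla h|\le2/r\le\Lambda/6$. The perturbation leaves $Z(\nu_2)$ unchanged. By Jensen's inequality, it raises $\ln Z(\nu_1)$ by at least $3\eps$.

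Let $h^*(q)$ be the maximum of $|\nabla h|^2$ within distance $1/\Lambda$ of $q$. It is at most $C/(J|q|)^2$ and vanishes unless $r/2\le|q|\le2^{J+1}r$. Hence $\int h^*dq\le C/R_d$. By \eqref{eq:twopoint},
\[
2\le36\eps^2\,\E\int_0^Th^*(X^0_t-x)\,dt.
\]
Integrating over $x$ gives $T\ge cR_d/\eps^2$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together establish \eqref{eq:Tad} and \eqref{eq:Tfix}. The proof also explains the critical dimension. Testing a region of size $r$ for a well of depth $a$ takes time of order $r^2/a^2$, and there are about $r^{-d}$ regions. For $a$ of order $\ln(1/r)$, the product stays bounded as $r\to0$ exactly when $d\le2$.

\section{The Low Temperature Limit with Unobserved Coordinates}\label{sec:lowT}

So far, the collective variables have been Markovian and the springs arbitrarily stiff. We now show that, for smoother systems, the distinction between two and three variables needs neither idealization. Let $x=(q,y)\in\Real^d\times\Real^{n_y}$, where $y$ is neither biased nor observed. For a Hamiltonian $H$ and a center $a\in\Omega$, put $H_a=H+\frac K2|q-a|^2$. The dynamics in this window is
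\begin{equation}\label{eq:full}
dX_t=-\beta\nabla H_a(X_t)\,dt+\sqrt2\,dW_t.
\end{equation}
The unit of time is again the free diffusion time.

\begin{assumption}\label{asm:full}
The Hamiltonian is smooth. For known constants $A,K,\rho>0$, we have $|\nabla H(0)|\le A$ and $\|\nabla^3H\|\le A$ in operator norm, and the Hessian of $H_a$ is at least $\rho$ times the identity.
{\rm The last condition holds for some $K$ and $\rho$ if $\nabla^2H$ is bounded and $H$ is uniformly convex in $y$. It excludes hidden barriers but permits barriers in $q$.}
\end{assumption}

In this section, $V$ is the free energy of a window,
\[
V(a)=-\ln\int e^{-\beta H_a(x)}dx,
\]
and $\Delta G$ is defined from it by \eqref{eq:target}. A state is thus a weighted collection of windows. Equivalently, $Z(\nu_j)=\int g_j(q)e^{-\beta H}dx$ with $g_j(q)=\int e^{-\beta K|q-a|^2/2}\nu_j(da)$. Constants may now depend on $d$, $A$, $K$, and $\rho$, but not on $\beta$ or $n_y$.

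We say that a random variable $\xi$ has \emph{variance proxy} $\sigma^2$ if $\E e^{t(\xi-\E\xi)}\le e^{t^2\sigma^2/2}$ for all real $t$. The following standard consequences of convexity are proved in Appendix \ref{apdx:window}.

\begin{lemma}\label{lem:window}
Let Assumption \ref{asm:full} hold, with $\beta\ge3$ and $0<\delta\le1/2$. Then $\|\nabla^3V\|\le C\beta$. Start \eqref{eq:full} at $x=0$, discard a time $t_0=C\beta^{-1}\ln((n_y+2)\beta/\delta)$, and let $\bar q$ be the average of $q$ over a further time $t>0$. The mean force $\beta K(a-\bar q)$ estimates $\nabla V(a)$ with bias at most $\delta$, and each component has variance proxy $C/t$.
\end{lemma}

\begin{theorem}[Fixed Spring Constant]\label{thm:full}
Let $\beta\ge3$.
\begin{enumerate}
\item Let $d\le2$. For every pair $\nu_1,\nu_2$, there is an adaptive scheme that uses only the windows \eqref{eq:full}, each started at $x=0$, and that has error at most $\eps$ with probability at least $3/4$ for every $H$ satisfying Assumption \ref{asm:full}. Its total time, including equilibration, is at most
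\[
C\eps^{-2}+C\eps^{-1}\beta^{-1/7}\ln(n_y+2).
\]
\item Let $d\ge3$, $n_y=0$, $A=\rho=1$, and $K=2$, and let $\nu_1,\nu_2$ be as in Theorem \ref{thm:lower}. For large $\beta$, any protocol with this guarantee, whatever its bias forces, needs time at least $c\,\beta^{(d-2)/3}(\ln\beta)^{-(d+4)/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, we may take $d=2$. The case $d=1$ follows by adjoining an uncoupled harmonic coordinate. As before, it suffices to prove \eqref{eq:goal} for small $\delta$.

Let $n\ge2$ be the least integer such that $h=2^{-n}$ satisfies $\beta h^3\le\delta$. Define $V_Q$ from the grid of centers of $\D_n$, and subtract a constant from $V$ so that $V_\Omega=0$. Cut each edge of this grid into $\lceil h\sqrt{\beta/\delta}\rceil$ equal pieces, and center a window at the midpoint of each piece. There are at most $C(\beta/\delta)^{5/6}$ windows. Suppose that a sampling time $t$ is shared equally among independent runs of the windows on an edge $e$. By Lemma \ref{lem:window}, the midpoint rule estimates $\nabla_eV$ with
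\begin{equation}\label{eq:edge}
\text{bias at most }Ch\delta\quad\text{and}\quad\text{variance proxy }Ch^2/t.
\end{equation}

First, we measure every edge at variance proxy $\delta^2$, in total sampling time $C\delta^{-2}$. We form a pilot with the coefficients of Lemma \ref{lem:grid}, applied at level $n$. There are fewer than $2h^{-2}$ edges, so the bias at level $k$ is at most $Ch\delta\sum_e|j_e|\le C\delta\sqrt k$. The variance proxy is $Ck\delta^2$. For small $\delta$, the bound \eqref{eq:union} shows that the pilot is valid with probability at least $0.99$.

The same data resolve $V$ within each $Q\in\D_n$. Choose a $3\times3$ block of grid points that contains the center of $Q$. Biquadratic interpolation on this block reproduces quadratic polynomials, so it approximates $V-V_Q$ on $Q$ within $C\beta h^3\le C\delta$. Let $f_Q$ be the interpolant computed from the measured differences. Its error on $Q$ is at most $C\delta$ plus $C$ times the sum of the absolute errors on the twelve edges of the block. Therefore $\hat\nu(Q)=\int_Qe^{-f_Q}d\nu$ satisfies
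\[
\E\left|\hat\nu(Q)e^{-V_Q}-\int_Qe^{-V}d\nu\right|\le C\delta\int_Qe^{-V}d\nu.
\]
Summing over $Q$ gives $|z(\hat\nu)-Z(\nu)|\le C\delta Z(\nu)$ with probability at least $0.99$.

Second, we run the sweep from $w_n=\hat\nu$, using fresh simulations. For $Q\in\D_k$, average shortest grid paths over all pairs of centers in $Q$ and $Q^+$. This gives $V_Q-V_{Q^+}=\sum_ej_e\nabla_eV$, where the edges lie in $Q^+$ and $h\sum_e|j_e|\le4\cdot2^{-k}$. Divide a time $t$ among these edges in proportion to $|j_e|$. By \eqref{eq:edge}, the estimate $D_Q$ has bias at most $C\delta2^{-k}$ and variance proxy $C4^{-k}/t$.

Choose $t$ to make this proxy $\min\{1/N_Q,\delta/k^2\}$, and use $r_Q=e^{-D_Q}$ in Step 2. By Jensen's inequality and the definition of the proxy,
\[
\frac{\var\omega_Q}{(\E\omega_Q)^2}\le e^{2/N_Q}-1\le\frac7{N_Q},\qquad
|\ln\E\omega_Q|\le C\delta2^{-k}+\frac{\delta}{2k^2}.
\]
Lemma \ref{lem:sweep} now gives \eqref{eq:goal}. At most $\min\{4^k,M_k\}$ cubes are measured at level $k$, so the sampling time is at most
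\[
C\sum_k4^{-k}\left(M_k+\frac{k^2}{\delta}\min\{4^k,M_k\}\right)\le\frac C{\delta^2}+\frac C\delta\ln^3\frac1\delta\le\frac C{\delta^2}.
\]
Each window is run at most $4n+1$ times, and $n\le C\ln(\beta/\delta)$. The total time discarded is thus at most
\[
C\beta^{-1}(\beta/\delta)^{5/6}\ln^2(\beta/\delta)\ln(n_y+2)\le C\delta^{-1}\beta^{-1/7}\ln(n_y+2).
\]

For the second claim, let $r=C_1(\ln\beta/\beta)^{1/3}$ and define
\[
\beta H^{(i)}(q)=-d\ln\beta\;\chi\big((q-x_i)/r\big).
\]
We can place $L\ge cr^{-d}$ such wells with disjoint supports in $[1/8,3/8]^d$. For a suitable $C_1$ and large $\beta$, these Hamiltonians and $H=0$ satisfy Assumption \ref{asm:full}.

Normalize the Gaussian kernel in $g_j$ to have integral one. Then $Z(\nu_j)=\frac12+\int g_j(e^{-\beta H^{(i)}}-1)\,dq$. On the wells, $g_1\ge1/2$ and $g_2\le Ce^{-c\beta}$. Hence $Z(\nu_1)\ge cr^d\beta^d\to\infty$ and $Z(\nu_2)\to1/2$, whereas $\Delta G=0$ for $H=0$. Apply \eqref{eq:twopoint} to the potentials $0$ and $\beta H^{(i)}$, where $i$ is the least visited well. This gives $2\le(2d\ln\beta/r)^2T/L$, which is the claim.
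\end{proof}

Lee {\it et al.}\cite{lee} allow nonlinear collective variables and require only a logarithmic Sobolev inequality for the remaining coordinates, so their setting is more general than Assumption \ref{asm:full}. Under our stronger assumption, Theorem \ref{thm:full} replaces a polynomially growing cost by a bounded one when $d\le2$.

\section{Conclusions}\label{sec:conclusions}

For overdamped collective variables on a landscape of bounded slope, we have found the least simulated time needed for a free energy difference, up to constants that depend only on the dimension. The result answers, in this model, the question of what adapting the windows can achieve in the worst case. With one variable, it gains at most a constant factor over narrow windows scheduled in advance. With two, it removes all dependence on the landscape. With three or more, it separates the cost of searching the landscape from the $\eps^{-2}$ cost of precision, but no biasing method avoids the search.

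Several limits should be kept in mind. At fixed friction, our unit of time is itself proportional to $\beta$, as it is for a flat landscape. In Theorem \ref{thm:upper}, the number and stiffness of the windows grow with $\Lambda$, so bounded simulated time does not mean a bounded number of integration steps. The lower bounds do not apply to methods that evaluate the potential or its gradient directly. Our scheme uses mean forces, and we make no claim that the EMUS estimator attains the same bounds. We have not optimized the constants or tested the scheme numerically. It remains open whether the convexity in Assumption \ref{asm:full} can be weakened to a logarithmic Sobolev inequality.

\appendix

\section{Proof of Lemma \ref{lem:chain}}\label{apdx:chain}

Put $v=(b-a)/\tau$ and $\gamma_t=a+tv$. Apply the force $u_t=-K(X_t-c_t)$ with $c_t=\gamma_{\lfloor Kt\rfloor/K}$. Return $-v\cdot Y_\tau+\xi$, where $\xi\sim\N(0,\sigma^2/2)$ is drawn from the seed. Here $Y_\tau=X_\tau-X_0-\int_0^\tau u_t\,dt$ is known from the trajectory. With $f=v\cdot\nabla V$, the estimate equals
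\[
V(b)-V(a)+e_K-\sqrt2\,v\cdot W_\tau+\xi,\qquad e_K=\int_0^\tau f(X_t)\,dt-V(b)+V(a).
\]
The Brownian term has variance $2|v|^2\tau=\sigma^2/2$. Without $e_K$, the estimate would therefore have exactly the required law. Since $\xi$ is independent of the other terms, the total variation distance is at most $C\E_V|e_K|/\sigma$.

The density \eqref{eq:girsanov} on $[0,\tau]$ has second moment at most $e^{\Lambda^2\tau/2}$, independently of $K$. By the Cauchy--Schwarz inequality, it suffices to show that $\E_0e_K^2\to0$ and $\P_0[X_\tau\notin[-1,2]^d]\to0$ uniformly. Here $e_K$ is still defined by the given $V$, but the dynamics is that of a flat landscape.

Under $\P_0$, the process $X$ is Gaussian, and
\[
|\E_0X_t-\gamma_t|\le|X_0-a|e^{-Kt}+2|v|/K.
\]
Its coordinates are independent, with covariance $(e^{-K|t-s|}-e^{-K(t+s)})/K$. This proves the claim about $X_\tau$. It also shows that, for $0<s<t$, the vector $\sqrt K(X_s-\gamma_s,X_t-\gamma_t)$ tends in total variation to a standard Gaussian, uniformly in $X_0$.

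Let $\bar f_t=\E f(\gamma_t+G/\sqrt K)$, where $G$ is a standard Gaussian vector. Since $|f|\le|v|\Lambda$,
\[
\E_0\big[(f(X_s)-\bar f_s)(f(X_t)-\bar f_t)\big]\to0
\]
uniformly in $V$ and $X_0$. By dominated convergence in $(s,t)$, the integral $\int_0^\tau(f(X_t)-\bar f_t)\,dt$ tends to zero in mean square, with the same uniformity. Finally,
\[
\int_0^\tau\bar f_t\,dt=\E\big[V(b+G/\sqrt K)-V(a+G/\sqrt K)\big],
\]
which is within $2\Lambda\sqrt{d/K}$ of $V(b)-V(a)$. \qed

\section{Proof of Lemma \ref{lem:window}}\label{apdx:window}

Let $\langle\cdot\rangle_a$ denote the equilibrium average in the window centered at $a$. Then $V$ is smooth and $\nabla V(a)=\beta K(a-\langle q\rangle_a)$.

By convexity, two solutions of \eqref{eq:full} with the same noise approach each other at rate at least $\beta\rho$. The minimizer $x^*$ of $H_a$ satisfies $|x^*|\le(A+K|a|)/\rho$. Integration by parts gives $\langle|x-x^*|^2\rangle_a\le(d+n_y)/(\beta\rho)$. Comparison with a stationary solution yields, for $a$ in a bounded set,
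\begin{equation}\label{eq:relax}
|\E q_s-\langle q\rangle_a|\le C(n_y+2)^{1/2}e^{-\beta\rho s}.
\end{equation}
This gives the bound on the bias.

Next, hold the noise fixed and differentiate $X_s$ with respect to $a$ in a unit direction $\hat e$. The first two derivatives start at zero and satisfy
\begin{align*}
\dot X'&=-\beta\nabla^2H_a(X)X'+\beta K(\hat e,0),\\
\dot X''&=-\beta\nabla^2H_a(X)X''-\beta\nabla^3H(X)[X',X'].
\end{align*}
Hence $|X'|\le K/\rho$ and $|X''|\le AK^2/\rho^3$. The second difference quotients of $a\mapsto\E q_s$ obey the latter bound. By \eqref{eq:relax}, so do those of $\langle q\rangle_a$. Thus $\|\nabla^3V\|\le C\beta$.

Finally, shift the Brownian path by $\int_0^\cdot\eta_s\,ds$, where $\eta\in L^2$. The trajectory at time $s$ moves by at most $\sqrt2\int_0^se^{-\beta\rho(s-s')}|\eta_{s'}|\,ds'$. This function of $s$ has $L^2$ norm at most $\sqrt2\|\eta\|_{L^2}/(\beta\rho)$. The mean force therefore changes by at most $\sqrt2K\|\eta\|_{L^2}/(\rho\sqrt t)$. The Gaussian concentration inequality\cite{ledoux} states that a real functional of Brownian motion that changes by at most $\sigma\|\eta\|_{L^2}$ under every such shift has variance proxy $\sigma^2$. This gives the proxy $2K^2/(\rho^2t)$. \qed

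\end{document}
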